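# The Error Floor of the RLWE/MLWE Channel under Additive Decoding and How to Get Below It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error-correcting codes lower the decryption failure rate (DFR) of encryption based on Ring or Module Learning with Errors (RLWE/MLWE). The usual decoders are *additive*: they rank the messages by a key-independent sum of per-coefficient scores. We determine the best failure exponent that any code can reach with any such decoder. We fix the module rank and a centered binomial error distribution of variance $\sigma^2$, omit ciphertext compression, and let the ring degree $n$ and the modulus $q$ grow with $\sqrt{n\log n}\ll q\ll n$. At every fixed positive bitrate the optimal DFR is then $\exp(-(1+o(1))q/(2\sigma^2))$, whereas independent coefficient failures would allow $\exp(-\Omega(q^2))$. For bounded-distance decoding of $t$ errors over a fixed alphabet, the independence assumption gives the right exponent if $t\ll n/q$ and is off by an unbounded factor if $n/q\ll t\ll n$. A polynomial-time decoder based on pilot coefficients gets below the floor. It reaches $\exp(-\Omega(q\log n))$, and it is perfectly correct for a modulus of order $n/\log n$. Finally, for NewHope1024 with compression and bounded-distance decoding of $106$ errors, we prove $2^{-1907}\le\mathrm{DFR}\le2^{-528}$. The independence assumption predicts $2^{-12769}$.

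**Index Terms.** RLWE/MLWE channel, decryption failure rate, error floor, mismatched decoding, perfect correctness

## I. Introduction

Much of post-quantum public key encryption rests on the RLWE problem [2] and its module version MLWE. In schemes such as NewHope [3] and Kyber [4], the holder of the secret key recovers the encoded message only up to a noise polynomial, so decryption occasionally fails. The decryption failure rate (DFR) enters the proofs of chosen-ciphertext security [5] and must be extremely small. Error-correcting codes reduce it without changing the underlying hardness assumption.

Maringer, Puchinger and Wachter-Zeh [1] studied the resulting *RLWE/MLWE channel* through its memoryless counterpart, the *marginalized channel*. They proved that the memory cannot decrease capacity. Assuming independent coefficient failures, they also minimized the DFR at a fixed bitrate over BCH codes and obtained $2^{-12769}$ for NewHope. We ask for the counterpart of their capacity comparison for reliability. How small can the DFR on the true channel be if the code is arbitrary but the decoder is designed for some memoryless channel?

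Coefficient failures are known to be dependent. D'Anvers, Vercauteren and Verbauwhede [6] showed that ignoring this can underestimate the DFR of coded schemes, and it is pointed out in [7] that BCH decoding is mismatched to the channel. The joint law of a few noise coefficients is computed in [8], [9] to analyze codes of length at most eight. In [10] the dependence is avoided by coding across several packed plaintexts. Closest to our analysis of the noise are the recent reports [11], [12] on correlations and large deviations in polynomial products, whose full texts we have not been able to consult. To our understanding, the "thorns" of [11] express that unusually large noise is carried by few coordinates of the canonical embedding. We use this picture and claim no novelty for it. We are not aware of an earlier lower bound on the DFR that covers all codes and all memoryless metrics, nor of an efficient decoder that provably beats such a bound.

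Our asymptotic results concern a fixed module rank, a fixed centered binomial distribution of variance $\sigma^2$, the range $\sqrt{n\log n}\ll q\ll n$, and decoders that see only the channel output. Compression is omitted unless stated otherwise.

- Every code with at least two messages has $\mathrm{DFR}\ge\exp(-(1+o(1))q/(2\sigma^2))$ under every additive decoder. This also holds with the independent compression noise of [1] (Theorem 1). Without compression, the bound is attained at every fixed bitrate (Theorem 2).
- For bounded-distance decoding of $t$ errors over a fixed alphabet, we find the exponent, including its constant, for $t\ll n/q$ and for $n/q\ll t\ll n$. In the second range it no longer depends on $t$ (Theorem 3).
- A polynomial-time decoder improves the optimal additive exponent by a factor of order $\log n$. It gives perfect correctness for a modulus of order $n/\log n$, which no additive decoder can do. No key and no encryption randomness is discarded (Theorem 4).

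Sections II and III fix the notation and the model. The error floor is determined in Section IV. Section V treats bounded-distance decoding and NewHope, Section VI presents the pilot decoder, and Section VII concludes.

## II. Preliminaries

### A. Notation

Logarithms are natural unless a base is shown, and $f\ll g$ means $f=o(g)$. The degree $n$ tends to infinity through powers of two, and $q=q(n)$ is an integer. The rank $l$ and the binomial parameter $k$ are fixed. Implied constants may depend on all fixed parameters.

### B. The Ring and Its Fourier Transform

We compute the noise in $\mathbb R[x]/(x^n+1)$ and reduce modulo $q$ afterwards. A polynomial $f$ is identified with its coefficient vector $(f_0,\dots,f_{n-1})$, and $\bar f(x):=f(x^{-1})$. With $\zeta$ ranging over the $n$ complex roots of $x^n+1$,

$$f_j=\frac1n\sum_\zeta f(\zeta)\zeta^{-j},\qquad \langle f,g\rangle=\frac1n\sum_\zeta f(\zeta)\overline{g(\zeta)} .$$

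The *Wiener norm* is $\|f\|_W:=\frac1n\sum_\zeta|f(\zeta)|$. It satisfies

$$|f_j|\le\|f\|_W,\qquad |\langle f,g\rangle|\le\|f\|_W\max_\zeta|g(\zeta)| . \tag{1}$$

### C. The Error Distribution

The centered binomial distribution $\chi_k$ is the law of the sum of $2k$ fair bits minus $k$. It is supported on $\{-k,\dots,k\}$ and has variance $\sigma^2=k/2$. The following comparison with the Gaussian distribution is standard.

**Lemma 1.** *Let $G$ have independent entries with law $\chi_k$. For every real vector $v$ and every real matrix $M$ of operator norm less than $1/\sigma$,*

$$\mathbb E\,e^{\langle v,G\rangle}\le e^{\sigma^2\|v\|_2^2/2},\qquad \mathbb E\,e^{\|MG\|_2^2/2}\le\det(I-\sigma^2M^TM)^{-1/2}.$$

*Proof.* The first bound follows from $\cosh(y/2)^{2k}\le e^{ky^2/4}$. For an independent standard Gaussian vector $\Gamma$ it gives $\mathbb E e^{\|MG\|_2^2/2}=\mathbb E e^{\langle\Gamma,MG\rangle}\le\mathbb E e^{\sigma^2\|M^T\Gamma\|_2^2/2}$. The last expectation equals the stated power of the determinant. ∎

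### D. Change of Measure

For $\alpha>1$ let $D_\alpha(\nu\|P)=\frac1{\alpha-1}\log\mathbb E_P(d\nu/dP)^\alpha$, and let $D_1$ be the relative entropy. For an event $E$ with $\nu(E)>0$, Hölder's inequality and the data processing inequality give, respectively,

$$\log\frac1{P(E)}\le D_\alpha(\nu\|P)+\frac{\alpha}{\alpha-1}\log\frac1{\nu(E)}, \tag{2}$$

$$\log\frac1{P(E)}\le\frac{D_1(\nu\|P)+\log2}{\nu(E)} . \tag{3}$$

For $|\mu|\le1/2$ define the biased distribution $\chi^\mu(y):=\chi_k(y)(1+\mu y/\sigma^2)$. Its mean is $\mu$. By Taylor expansion and the symmetry of $\chi_k$, for fixed $\alpha\ge1$,

$$D_\alpha(\chi^\mu\|\chi_k)=\frac{\alpha\mu^2}{2\sigma^2}+O(\mu^4). \tag{4}$$

## III. The RLWE/MLWE Channel with Additive Decoding

### A. Channel Model

A code assigns a word $X^{(m)}\in\mathbb Z_q^n$ to each message $m\in\mathcal M$. Its bitrate is $\frac1n\log_2|\mathcal M|$. Without compression, the receiver obtains $Y=X^{(m)}+N \bmod q$ with $N=\mathbf e^T\mathbf s'-\mathbf s^T\mathbf e'+e''$ [1]. The four vectors consist of $l$ polynomials each, and all coefficients are independent with law $\chi_k$. Since $\chi_k$ is symmetric, we may absorb the minus sign and write

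$$N=N'+e'',\qquad N'=\sum_{i=1}^{2l}a^{(i)}b^{(i)} . \tag{5}$$

As in [1], the decoder receives only $Y$. The DFR is the probability that it does not return $m$, for a uniform message. All our upper bounds hold for each message separately.

Compression adds $-\mathbf s^T\mathbf c_{N_u}+c_{N_v}$ to the noise. In the model of [1], the rounding errors $\mathbf c_{N_u},c_{N_v}$ are independent of the message and of the small polynomials. Let $ab$ be one summand of $\mathbf e^T\mathbf s'$. With or without compression, the noise then has the form

$$N=ab+e''+Z,\qquad\text{where } m,\ a,\ b,\ e'',\ Z \text{ are independent.} \tag{6}$$

### B. Additive Decoders

**Definition 1.** An *additive score* is a family $S_m(Y)=\sum_{j=0}^{n-1}d_{m,j}(Y_j)$, $m\in\mathcal M$, with arbitrary functions $d_{m,j}:\mathbb Z_q\to\mathbb R$. A decoder is *additive* if, for some additive score, it returns $m$ only when $S_m(Y)>S_{m'}(Y)$ for all $m'\ne m$.

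This extends the decoding metrics of [13] by letting them depend on the position and the message. Breaking ties by a fixed order is covered by adding small constants to the scores. The class contains bounded-distance decoding after hard decisions, nearest-codeword decoding in the Lee or toroidal Euclidean metric, and maximum-likelihood decoding for the marginalized channel.

**Remark 1.** Some restriction on the decoder is needed for a floor to exist. The noise (5) takes at most $(2k+1)^{(4l+1)n}$ values. A greedy choice therefore gives a zero-error code of bitrate at least $\log_2q-2(4l+1)\log_2(2k+1)$, which can be decoded by exhaustive search.

## IV. The Error Floor

### A. Making Every Noise Coefficient Uniform

The $j$-th coefficient of $(1+x+\dots+x^{n-1})^2$ modulo $x^n+1$ is $2j+2-n$. If all coefficients of $a$ and $b$ have mean $\mu=\sqrt{q/(2n)}$, the mean of $ab$ is therefore a ramp that runs once around $\mathbb Z_q$. After a random shift, each noise coefficient is almost uniform. Scores can be arbitrarily irregular, so we need exact uniformity. We obtain it by a small correction to $e''$.

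Let $P$ denote the true law of the sampled polynomials, and put $c_0:=\chi_k(1)/2$.

**Lemma 2.** *Let $1\ll q\ll n$. For large $n$ there is a law $\nu$ of $(a,b,e'')$ with the following properties, where $V=ab$.*

1. *Every $V_j+e''_j$ is exactly uniform modulo $q$.*
2. *Every $V_j$ takes every residue modulo $q$ with probability at least $1/(2q)$.*
3. *Given $(a,b)$, the $e''_j$ are independent, and each takes each of the values $0$ and $1$ with probability at least $c_0$.*
4. *For every fixed $\alpha>1$, $D_\alpha(\nu\|P)\le(\alpha+o(1))\,q/(2\sigma^2)$.*

*Proof.* Let $\mu=\sqrt{q/(2n)}$. Draw the coefficients of $a^\circ$ and $b$ independently from $\chi^\mu$. Put $a=x^Ua^\circ$, where $U$ is independent and uniform on $\{0,\dots,2n-1\}$. All $V_j$ then have the same law. Let $p$ be this law modulo $q$, and let $\hat p(\omega)=\mathbb E e^{\mathrm i\omega V_j}$.

*Step 1: $p$ is almost uniform.* Write $\varphi(\omega)=\mathbb E e^{\mathrm i\omega a^\circ_0b_0}=|\varphi(\omega)|e^{\mathrm i\theta(\omega)}$. The coefficient $(a^\circ b)_j$ is a sum of $n$ independent products, $j+1$ with a plus sign and $n-1-j$ with a minus sign. The factor $x^U$ makes the index and the overall sign uniform. Hence

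$$\hat p(\omega)=\frac{|\varphi|^n}{n}\sum_{j=0}^{n-1}\cos\big((2j+2-n)\theta\big)=|\varphi|^n\,\frac{\sin(n\theta)\cos\theta}{n\sin\theta}, \tag{7}$$

where the second expression requires $\sin\theta\neq0$. The product $a_0^\circ b_0$ takes the values $0$ and $1$ with probabilities bounded away from zero. Thus $|\varphi(\omega)|\le e^{-c\omega^2}$ on $[-\pi,\pi]$ for a constant $c>0$.

Let $H$ be the product of two independent samples of $\chi_k$. By the symmetry of $\chi_k$,

$$\operatorname{Im}\varphi(\omega)=\frac{\mu^2}{\sigma^4}\,\mathbb E[H\sin(\omega H)]=\mu^2\omega\,(1+O(\omega^2)).$$

Also $\operatorname{Re}\varphi(\omega)=1+O(\omega^2)$. Therefore $\theta(\omega)=\mu^2\omega(1+O(\omega^2))$ for $|\omega|\le\omega_*$, where $\omega_*>0$ is a small constant.

Let $\omega_r=2\pi r/q$ for the nonzero integers $r\in(-q/2,q/2]$. If $|\omega_r|\le\omega_*$, the choice of $\mu$ gives $n\theta(\omega_r)=\pi r(1+O(\omega_r^2))$. Then $|\sin(n\theta)|=O(|r|\omega_r^2)$ and $n|\sin\theta|\ge|r|$, so (7) yields

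$$|\hat p(\omega_r)|=O\big(\omega_r^2\,e^{-cn\omega_r^2}\big). \tag{8}$$

For $|\omega_r|>\omega_*$, the bound (8) follows from $|\hat p|\le|\varphi|^n$.

For $s\in\{1,2\}$ we have $|\omega|^se^{-cn\omega^2}=O(n^{-s/2}e^{-cn\omega^2/2})$. Comparison with an integral gives $\sum_re^{-cn\omega_r^2/2}=O(q/\sqrt n)$. Consequently

$$\sum_r|\hat p(\omega_r)|=O(qn^{-3/2}),\qquad \sum_r\frac{|\hat p(\omega_r)|}{|\omega_r|}=O(q/n). \tag{9}$$

Fourier inversion and the first bound give $p(y)=(1+o(1))/q$ uniformly in $y$. This proves property 2.

*Step 2: the correction.* Let $\hat\chi_k$ be the characteristic function of $\chi_k$, and define the real function

$$J(y)=\frac1q\sum_r\frac{\hat p(\omega_r)\hat\chi_k(\omega_r)}{1-e^{\mathrm i\omega_r}}\,e^{-\mathrm i\omega_ry},\qquad y\in\mathbb Z_q .$$

Then $J(y)-J(y-1)=(p*\chi_k)(y)-1/q$, and $J(y)=O(1/n)$ by (9). Put $\kappa(y)=J(y)/p(y)=O(q/n)$.

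Given $(a,b)$, draw the $e''_j$ independently. The law of $e''_j$ is $\chi_k$ with the probability of $0$ decreased by $\kappa(V_j)$ and that of $1$ increased by $\kappa(V_j)$. Since $\kappa\to0$ uniformly, this is a distribution and property 3 holds. Property 1 follows from

$$\nu(V_j+e''_j\equiv y)=(p*\chi_k)(y)-J(y)+J(y-1)=1/q .$$

*Step 3: the divergence.* The law $P$ is invariant under $a\mapsto x^Ua$, and $\mathbb E_P(d\nu/dP)^\alpha$ is convex in $\nu$. So the random shift does not increase the divergence. For every $(a,b)$, each $e_j''$ contributes a factor $1+O(q^2/n^2)$ to this expectation. By (4),

$$D_\alpha(\nu\|P)\le 2n\Big(\frac{\alpha\mu^2}{2\sigma^2}+O(\mu^4)\Big)+O(q^2/n)=\frac{\alpha q}{2\sigma^2}+O(q^2/n).$$

Since $q\ll n$, this proves property 4. ∎

### B. A Lower Bound for All Codes

**Theorem 1.** *Let $\log n\ll q\ll n$, and let the noise have the form (6). Take any code with $|\mathcal M|\ge2$ and any additive score. Let $\rho$ be the number of messages $m'\ne m$ with $S_{m'}(Y)\ge S_m(Y)$, where $m$ is the uniformly chosen transmitted message. Then*

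$$\Pr\Big(\rho\ge\frac{|\mathcal M|-1}{4n^2}\Big)\ \ge\ \exp\Big(-(1+o(1))\frac{q}{2\sigma^2}\Big). \tag{10}$$

*The term $o(1)$ does not depend on the code, the score or $Z$. In particular, the right-hand side is a lower bound on the DFR of every additive decoder.*

*Proof.* Extend the law $\nu$ of Lemma 2 by drawing $m$ and $Z$ independently from their true laws. Every $N_j$ is still uniform modulo $q$.

Fix two messages $m\ne m'$. Put $\Delta_j=d_{m,j}-d_{m',j}$ and

$$f_j(y)=\Delta_j\big(X^{(m)}_j+y\big)-\Delta_j\big(X^{(m')}_j+y\big).$$

Each $f_j$ sums to zero over $\mathbb Z_q$. Hence $F:=\sum_jf_j(N_j)$ has mean zero under $\nu$. Moreover,

$$F=(S_m-S_{m'})\big(X^{(m)}+N\big)+(S_{m'}-S_m)\big(X^{(m')}+N\big). \tag{11}$$

We claim that $\nu(F\le0)\ge n^{-2}$ for large $n$. This is trivial if all $f_j$ vanish. Otherwise rescale so that $\max_{j,y}|f_j(y)|=1$, and let $j$ attain the maximum. Since $f_j$ sums to zero, $\sum_y|f_j(y+1)-f_j(y)|\ge1$. Condition on everything except $e''_j$ and compare the outcomes $e_j''=0$ and $e_j''=1$. Property 2 persists after adding the independent variable $Z_j$, so properties 3 and 2 give

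$$\mathbb E_\nu|F|\ge c_0\,\mathbb E_\nu\big|f_j(V_j+Z_j+1)-f_j(V_j+Z_j)\big|\ge\frac{c_0}{2q}.$$

As $\mathbb E_\nu F=0$ and $|F|\le n$, we get $\nu(F\le0)\ge\mathbb E_\nu|F|/(2n)\ge c_0/(4qn)\ge n^{-2}$.

If $F\le0$, one of the two terms in (11) is nonpositive. That is, when one of the two messages is sent, the other scores at least as high. Averaging over all pairs shows that $\rho/(|\mathcal M|-1)\in[0,1]$ has mean at least $1/(2n^2)$ under $\nu$. The event $E$ in (10) therefore has $\nu(E)\ge1/(4n^2)$. By (2) and property 4,

$$\log\frac1{P(E)}\le(\alpha+o(1))\frac q{2\sigma^2}+\frac{\alpha}{\alpha-1}\log(4n^2).$$

Since $\log n\ll q$ and $\alpha>1$ is arbitrary, (10) follows. On $E$ we have $\rho\ge1$, so an additive decoder fails. ∎

**Remark 2.** By (10), the floor also applies to a receiver that lists the $L\le(|\mathcal M|-1)/(4n^2)$ best-scoring messages and then tests them, for instance by re-encryption.

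### C. Attaining the Floor at Every Fixed Bitrate

We split the noise into a part of controlled Wiener norm and a part whose Euclidean norm is always small.

**Lemma 3.** *Let $q\gg\sqrt{n\log n}$. There is a sequence $\eta_n\to0$ such that the noise (5) can always be written as $N=z+w$, with real polynomials satisfying*

$$\|w\|_2\le\eta_n\,q\sqrt n,\qquad \|z\|_W\le2lk^2n .$$

*Moreover, for fixed $u\in(0,1)$, all large $n$ and all $A>0$,*

$$\Pr(\|z\|_W>A)\le2e^{-uA/\sigma^2}.$$

*Proof.* Put $\gamma_\zeta=|N'(\zeta)|/n$, and let $G\in\mathbb R^{4ln}$ collect the coefficients of all $a^{(i)},b^{(i)}$. Let $\mathcal S$ be a set of roots that is closed under conjugation. Restricting each of the $4l$ polynomials to the frequencies in $\mathcal S$ is an orthogonal projection $\Pi_{\mathcal S}$ of rank $4l|\mathcal S|$. We have

$$\sum_{\zeta\in\mathcal S}\gamma_\zeta\le\frac1{2n}\sum_i\sum_{\zeta\in\mathcal S}\big(|a^{(i)}(\zeta)|^2+|b^{(i)}(\zeta)|^2\big)=\frac12\|\Pi_{\mathcal S}G\|_2^2. \tag{12}$$

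In particular, $\sum_\zeta\gamma_\zeta\le2lk^2n$.

Let $\tau=q\sqrt{(\log n)/n}$, so that $\log n\ll\tau\ll q^2/n$. Define $z$ by $z(\zeta)=N'(\zeta)(1-\tau/\gamma_\zeta)$ if $\gamma_\zeta>\tau$, and $z(\zeta)=0$ otherwise. Then $\|z\|_W=\sum_\zeta\max(\gamma_\zeta-\tau,0)\le2lk^2n$, and

$$\|N'-z\|_2^2=n\sum_\zeta\min(\gamma_\zeta,\tau)^2\le2lk^2n^2\tau=o(nq^2).$$

Together with $\|e''\|_2\le k\sqrt n$, this bounds $w=N-z$.

Finally, $\|z\|_W=\max_{\mathcal S}\sum_{\zeta\in\mathcal S}(\gamma_\zeta-\tau)$. By (12) and Lemma 1,

$$\mathbb E e^{u\|z\|_W/\sigma^2}\le\sum_{\mathcal S}\Big(\frac{e^{-u\tau/\sigma^2}}{(1-u)^{2l}}\Big)^{|\mathcal S|}\le\Big(1+\frac{e^{-u\tau/\sigma^2}}{(1-u)^{2l}}\Big)^n\le2$$

for large $n$, because $\tau\gg\log n$. Markov's inequality completes the proof. ∎

**Theorem 2.** *Let $\sqrt{n\log n}\ll q\ll n$, let the noise be (5), and fix $R>0$. The smallest DFR of a code of bitrate at least $R$ with an additive decoder is*

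$$\exp\Big(-(1+o(1))\frac q{2\sigma^2}\Big).$$

*Proof.* Theorem 1 gives the lower bound. For the upper bound we use small codewords with a flat spectrum.

Fix $\varepsilon\in(0,1/4)$ and a positive integer $B$. Let $f$ be uniform on $\{-B,\dots,B\}^n$. By Hoeffding's inequality [14], the real part and the imaginary part of $f(\zeta)$ each exceed $2B\sqrt{n\log n}$ in absolute value with probability at most $2n^{-2}$. So, for large $n$, at least half of all $f$ satisfy $\max_\zeta|f(\zeta)|\le3B\sqrt{n\log n}$.

A Hamming ball of radius $n/2$ contains at most $2^n(2B)^{n/2}$ words. We can thus greedily select at least $\frac12(B/2)^{n/2}$ such $f$ at pairwise Hamming distance greater than $n/2$. For $B$ large enough, the bitrate is at least $R$. Multiply the selected words by $\lfloor\varepsilon q/B\rfloor$ to obtain the codewords. Their entries lie in $[-\varepsilon q,\varepsilon q]$, and every difference $\Delta$ of distinct codewords satisfies

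$$\|\Delta\|_2^2=\Omega(nq^2),\qquad\max_\zeta|\Delta(\zeta)|=O\big(q\sqrt{n\log n}\big). \tag{13}$$

Let $\tilde Y$ be the representative of $Y$ in $[-q/2,q/2)^n$, and use the additive score $S_m(Y)=-\|\tilde Y-X^{(m)}\|_2^2$. Suppose that $m$ is sent and that $\|z\|_W\le(\frac12-2\varepsilon)q$. Write $\tilde Y=X^{(m)}+z+w'$. If $|w_j|<\varepsilon q$, then no reduction occurs in position $j$ by (1), and $w'_j=w_j$. Otherwise $|w_j'|\le q\le|w_j|/\varepsilon$. Hence $\|w'\|_2=o(q\sqrt n)$. For $m'\ne m$ and $\Delta=X^{(m')}-X^{(m)}$, the bounds (1) and (13) give

$$S_m(Y)-S_{m'}(Y)=\|\Delta\|_2^2-2\langle\Delta,z\rangle-2\langle\Delta,w'\rangle=(1-o(1))\|\Delta\|_2^2>0 .$$

By Lemma 3, $\mathrm{DFR}\le2\exp(-u(\frac12-2\varepsilon)q/\sigma^2)$ for large $n$. Let $u\to1$ and $\varepsilon\to0$. ∎

## V. Bounded-Distance Decoding and the Independence Assumption

We now consider the $Q$-ary mapper and hard-decision demapper of [1]. The $Q$ constellation points are spaced as evenly as possible in $\mathbb Z_q$. Put $T=q/(2Q)$. Coefficient $j$ is demapped correctly if $|N_j|<T-1$, and it fails if $T+1<|N_j|\le q/2$. For a fixed input word, let $P_t$ be the probability of more than $t$ coefficient failures. This is the DFR of a bounded-distance decoder of radius $t$ for a code of length $n$ and minimum distance greater than $2t$.

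### A. An Upper Bound for Finite Length

The next lemma applies a Chernoff bound to linear forms of the noise, as in the analysis of NewHope [3], and then counts subsets of the failing positions.

**Lemma 4.** *For all $T'>0$, $u\in(0,1)$ and integers $1\le r\le t+1\le n$, the probability that $|N'_j|\ge T'$ for more than $t$ indices $j$ is at most*

$$2^r\,\frac{\binom nr}{\binom{t+1}r}\;e^{-uT'/\sigma^2}\,(1-u^2)^{-nl/r}. \tag{14}$$

*Proof.* Let $\lambda$ have exactly $r$ nonzero coefficients, each equal to $\pm u/(r\sigma^2)$. We have $\langle\lambda,ab\rangle=\langle\lambda\bar a,b\rangle$, and the map $a\mapsto\lambda\bar a$ has singular values $|\lambda(\zeta)|$. Applying Lemma 1 first to each $b^{(i)}$ and then to each $a^{(i)}$ gives

$$\mathbb E e^{\langle\lambda,N'\rangle}\le\prod_\zeta\big(1-\sigma^4|\lambda(\zeta)|^2\big)^{-l}.$$

The numbers $\sigma^4|\lambda(\zeta)|^2$ lie in $[0,u^2]$ and sum to $nu^2/r$. By convexity of $y\mapsto-\log(1-y)$, the product is at most $(1-u^2)^{-nl/r}$.

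There are $2^r\binom nr$ choices of $\lambda$. On the event in question, at least $\binom{t+1}r$ of them satisfy $\langle\lambda,N'\rangle\ge uT'/\sigma^2$. Markov's inequality for $\sum_\lambda e^{\langle\lambda,N'\rangle}$ gives (14). ∎

### B. The Failure Exponent

**Theorem 3.** *Let $\sqrt{n\log n}\ll q\ll n$, let the noise be (5), and fix $Q\ge2$. For every input word,*

$$\log\frac1{P_t}=(1+o(1))\cdot\begin{cases}\dfrac{(t+1)T^2}{4nl\sigma^4}&\text{if } 0\le t\ll n/q,\\[2ex] \dfrac T{\sigma^2}&\text{if } n/q\ll t\ll n.\end{cases}$$

*Proof.* *Upper bounds on $P_t$.* A failure in position $j$ implies $|N'_j|\ge T':=T-1-k$. The combinatorial factor in (14) is at most $(2n)^r$.

If $t\ll n/q$, take $r=t+1$ and $u=rT'/(2nl\sigma^2)=o(1)$. The logarithm of (14) is then at most

$$r\log(2n)-(1-o(1))\frac{rT^2}{4nl\sigma^4},$$

and the first term is negligible because $q^2\gg n\log n$.

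If $t\gg n/q$, choose $r\le t+1$ with $n/q\ll r\ll q/\log n$, which is possible for the same reason. For fixed $u$, the logarithm of (14) is at most $-uT/\sigma^2+o(q)$. Let $u\to1$.

*Lower bound for $n/q\ll t\ll n$.* Fix $\varepsilon\in(0,1/4)$. Let $\nu$ draw the coefficients of $a^{(1)}$ and $b^{(1)}$ from $\chi^\mu$ with $n\mu^2=(1+2\varepsilon)T$, leaving everything else unchanged. Then $N_j$ has mean $\mu^2(2j+2-n)$ and variance $O(n)=o(q^2)$. For at least $\varepsilon n/3$ indices, this mean lies in $[(1+\varepsilon)T,\,3q/8]$. By Chebyshev's inequality, each of these positions fails with probability $1-o(1)$. By Markov's inequality, more than $\varepsilon n/4\ge t$ of them fail with probability $1-o(1)$. By (4), $D_1(\nu\|P)=(1+2\varepsilon+o(1))T/\sigma^2$. Apply (3) and let $\varepsilon\to0$.

*Lower bound for $t\ll n/q$.* Fix $\varepsilon\in(0,1/4)$ and put

$$r=\lfloor(1+\varepsilon)(t+1)\rfloor,\qquad\lambda=1+x+\dots+x^{r-1},\qquad\beta=\frac{(1+\varepsilon)T}{2nl\sigma^2}.$$

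Under $\nu$, the $a^{(i)}$ keep their true law. Given these polynomials, the coefficients $b^{(i)}_j$ are independent with law $\chi^\mu$, where $\mu=\beta(\lambda\bar a^{(i)})_j$. These biases are uniformly $O(rq/n)=o(1)$. Since $\mathbb E\|\lambda\bar a^{(i)}\|_2^2=nr\sigma^2$, equation (4) gives

$$D_1(\nu\|P)=(1+o(1))\beta^2nlr\le\big((1+\varepsilon)^3+o(1)\big)\frac{(t+1)T^2}{4nl\sigma^4}.$$

Given the $a^{(i)}$, the noise has mean $\beta\lambda\sum_ia^{(i)}\bar a^{(i)}$, and each coefficient has variance $O(n)$. The polynomial $a^{(i)}\bar a^{(i)}$ has the constant polynomial $n\sigma^2$ as its mean. Each of its coefficients has variance $O(n)$, being a sum of $n$ bounded terms that each share a variable with at most two others. For $j<r$, it follows that $N_j$ has mean $(1+\varepsilon)T$ and variance $O(n+\beta^2r^2n)=O(n)$.

The expected number of correctly demapped positions among the first $r$ is therefore $o(r)$. Having at most $t$ failures requires at least $r-t>\varepsilon(t+1)$ such positions, which has probability $o(1)$ under $\nu$. Apply (3) and let $\varepsilon\to0$. ∎

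**Remark 3.** Let $p_0$ be the failure probability of one coefficient. For a constant input word, $p_0\le P_0\le np_0$, so $\log(1/p_0)=(1+o(1))T^2/(4nl\sigma^4)$. The binomial tail used under the independence assumption lies between $p_0^{t+1}$ and $(np_0)^{t+1}$. Its exponent is thus the first expression of Theorem 3 for every $t<n$. This exponent is correct for $t\ll n/q$. For $n/q\ll t\ll n$ it is too large by a factor of order $tq/n$.

### C. Results for NewHope

Consider NewHope with $(n,q,k,l)=(1024,12289,8,1)$, where the ciphertext component $v$ is compressed to three bits per coefficient. Bits are mapped to $\{0,6144\}$, and the demapper returns $0$ if the received coefficient has magnitude at most $3072$. The estimate $2^{-12769}$ in [1] is derived under the independence assumption for minimum distance $214$, that is, for $t=106$. The same radius appears with a BCH code of length $1023$ in [15]. The following bounds use no model for the compression noise.

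**Proposition 1.** *Let a binary code occupy the first $1023$ or all $1024$ coefficients, and use bounded-distance decoding of radius $106$. If the small polynomials are sampled from independent fair bits, then*

$$2^{-1907}\le\mathrm{DFR}\le2^{-528}.$$

*Proof.* The compression error is at most $768$ in magnitude, and $|e_j''|\le8$. Hence position $j$ is correct if $|N'_j|\le2295$, and it fails if $3849\le|N'_j|\le8440$.

For the upper bound, use Lemma 4 with $\sigma^2=4$, $T'=2296$, $r=32$ and $u=0.95$. The logarithm of (14) is at most

$$32\log\frac{2\cdot993}{76}-545.3-32\log0.0975<-366.3<-528\log2 .$$

For the lower bound, note that the four polynomials in $N'$ are generated from $65536$ bits. Under $\nu$, let these bits be independently equal to one with probability $0.6$. Each coefficient then has mean $1.6$ and second moment $6.4$. So $N'_j$ has mean $10.24(j-511)$ and variance $2048(6.4^2-1.6^4)<70465$.

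Consider the $160$ positions $j=511\pm i$ with $432\le i\le511$. By Chebyshev's inequality, such a position is correct with probability at most

$$\frac{70465}{(10.24\,i-3849)^2}\le\frac{673}{(i-376)^2}.$$

The expected number of correct ones is at most $1346(\frac1{55}-\frac1{135})<14.51$. Successful decoding needs at least $54$ of them, so it has $\nu$-probability less than $0.27$.

A median of a binomial distribution is at most the ceiling of its mean [16]. Thus, with $\nu$-probability at least $1/2$, at most $39322$ bits equal one. In that case

$$d\nu/dP\le1.2^{39322}\cdot0.8^{26214}<2^{1904.1}.$$

Therefore $\mathrm{DFR}\ge(0.5-0.27)\cdot2^{-1904.1}>2^{-1907}$. ∎

Both bounds lie far below the NewHope target of $2^{-216}$. The proposition refutes the numerical estimate, but it also proves that this code meets the target.

## VI. Decoding Below the Floor

Write $\mathrm e_q(y)=\exp(2\pi\mathrm iy/q)$. The channel becomes $\mathrm e_q(Y_j)=h_j\,\mathrm e_q(X_j)$ with the phase noise $h_j=\mathrm e_q(N_j)$. Even when the noise wraps around $\mathbb Z_q$ several times, Lemma 3 implies that $h$ is close to a sequence of small Fourier $\ell_1$ norm. Such a sequence can be estimated from pilot positions. Learning functions of small Fourier $\ell_1$ norm [17], estimating sparse channels from pilots [18], and mapping modular samples to the unit circle [19] are established ideas. The point here is that they apply to the decryption noise far into its tail.

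### A. Pilot Positions

Let $[n]=\{0,\dots,n-1\}$. For $I\subseteq[n]$ put $\|g\|_I^2=\frac1{|I|}\sum_{j\in I}|g_j|^2$. Let $\mathcal K_B\subset\mathbb C^n$ be the compact convex set of sequences

$$g_j=\sum_{\xi^{2n}=1}\gamma_\xi\,\xi^j\quad(j\in[n]),\qquad\text{with }\gamma_\xi\in\mathbb C,\ \ \sum_\xi|\gamma_\xi|\le B .$$

It is closed under complex conjugation, and the pointwise product of elements of $\mathcal K_B$ and $\mathcal K_{B'}$ lies in $\mathcal K_{BB'}$. A polynomial with $\|z\|_W\le A$ lies in $\mathcal K_A$. The exponential series then shows that

$$(\mathrm e_q(z_j))_{j\in[n]}\in\mathcal K_{\exp(2\pi A/q)} . \tag{15}$$

**Lemma 5.** *Fix $\delta\in(0,1)$. With probability $1-o(1)$, a uniformly random set $\mathcal P\subset[n]$ of size $\lceil\delta n\rceil$ satisfies*

$$\|g\|_{[n]}^2\le\|g\|_{\mathcal P}^2+3B^2\sqrt{\frac{\log n}{\delta n}}\qquad\text{for all }B>0\text{ and all }g\in\mathcal K_B .$$

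*Proof.* Fix a $2n$-th root of unity $\xi$, and compare the averages of $\operatorname{Re}\xi^j$ over $\mathcal P$ and over $[n]$. By Hoeffding's inequality for sampling without replacement [14], they differ by more than $2\sqrt{(\log n)/|\mathcal P|}$ with probability at most $2n^{-2}$. The same holds for the imaginary part. So, with probability at least $1-8/n$, the two averages of $\xi^j$ differ by at most $3\sqrt{(\log n)/|\mathcal P|}$ for every $\xi$. Apply this termwise to $|g|^2\in\mathcal K_{B^2}$. ∎

The condition on the averages can be checked with one fast Fourier transform. The set $\mathcal P$ is chosen once and is a public part of the code.

### B. The Decoder

The sender puts $X_j=0$ for $j\in\mathcal P$ and uses the $Q$-ary constellation in the other positions. Only the encoding of the message changes, so the chosen-plaintext security argument of [1] is unaffected. Given a parameter $B\ge1$, the receiver proceeds as follows.

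1. Read off $h_j=\mathrm e_q(Y_j)$ for $j\in\mathcal P$.
2. Find $g\in\mathcal K_B$ that minimizes $\|g-h\|_{\mathcal P}^2$ up to an additive error $O(1/\log n)$.
3. For each $j\notin\mathcal P$, output a constellation point $X$ that minimizes $|\mathrm e_q(Y_j)-g_j\,\mathrm e_q(X)|$.
4. Pass these symbols to the decoder of an outer code.

For step 2 we use the Frank–Wolfe method. After $s$ iterations, its error is at most $2C/(s+2)$, where $C$ is the curvature constant of the convex objective [20, Theorem 1]. Here $C$ is twice the squared $\|\cdot\|_{\mathcal P}$-diameter of $\mathcal K_B$, so $C\le8B^2$. Each iteration minimizes a real linear form over $\mathcal K_B$, which takes one fast Fourier transform of length $2n$. Step 2 thus costs $O(B^2n\log^2n)$ arithmetic operations, and inverse polynomial precision suffices.

**Theorem 4.** *Let $q\gg\sqrt{n\log n}$ and let the noise be (5). Fix $Q\ge2$, $\delta\in(0,1)$ and $\varepsilon\in(0,0.01]$. Take $\mathcal P$ as in Lemma 5 and $B=n^{(1-\varepsilon)/4}$. Then steps 1–3 use $O(n^{3/2})$ arithmetic operations. For large $n$ and every input word they make $o(n)$ symbol errors, except on an event of probability at most*

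$$\exp\Big(-(1-2\varepsilon)\frac{q\log n}{8\pi\sigma^2}\Big). \tag{16}$$

*This event is empty if $q\ge51\,lk^2n/\log n$.*

*Consequently, for every fixed $R>0$ and all large $n$, there is a code of bitrate at least $R$, with polynomial-time encoding and decoding, whose DFR is at most (16). Its DFR is zero if $q\ge51\,lk^2n/\log n$.*

*Proof.* Put $A=\frac q{2\pi}\log B=(1-\varepsilon)\frac{q\log n}{8\pi}$, and write $N=z+w$ as in Lemma 3. The exceptional event is $\|z\|_W>A$. Lemma 3 with $u$ close to $1$ bounds its probability by (16). If $q\ge51lk^2n/\log n$, then $A\ge2lk^2n$ because $0.99\cdot51>16\pi$, and the event is empty.

Suppose that $\|z\|_W\le A$. All estimates below are uniform over such noise. By (15), the sequence $h^\circ_j=\mathrm e_q(z_j)$ lies in $\mathcal K_B$. Since $|h_j-h_j^\circ|\le2\pi|w_j|/q$,

$$\|h-h^\circ\|_{[n]}\le2\pi\eta_n,\qquad\|h-h^\circ\|_{\mathcal P}\le2\pi\eta_n/\sqrt\delta .$$

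As $h^\circ$ is feasible in step 2, we have $\|g-h\|_{\mathcal P}=o(1)$, and hence $\|g-h^\circ\|_{\mathcal P}=o(1)$. Lemma 5 applied to $g-h^\circ\in\mathcal K_{2B}$ gives

$$\|g-h^\circ\|_{[n]}^2\le o(1)+O\big(n^{-\varepsilon/2}\sqrt{\log n}\big)=o(1).$$

Therefore $\|g-h\|_{[n]}=o(1)$.

Let $d_Q$ be the minimum distance between the images of the constellation points under $\mathrm e_q$. It tends to $2\sin(\pi/Q)$. In step 3, the transmitted point has residual $|h_j-g_j|$. Any other point $X$ has residual

$$|h_j\,\mathrm e_q(X_j-X)-g_j|\ge d_Q-|h_j-g_j| .$$

An error in position $j$ thus requires $|h_j-g_j|\ge d_Q/2$. This happens for at most $4n\|g-h\|_{[n]}^2/d_Q^2=o(n)$ positions.

For the last statement, take $\delta=1/2$ and let $Q$ be a sufficiently large power of two. As the outer code, use a binary code of constant rate that corrects a constant fraction of errors in polynomial time, such as a Justesen code [21]. ∎

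**Remark 4.** Theorem 4 is asymptotic, and we do not claim a gain at $n=256$ or $n=1024$. For $q=\lceil51lk^2n/\log n\rceil$ and large $n$, the pilot decoder is correct for all keys and all encryption randomness. At the same modulus, Theorem 1 shows that every additive decoder fails with positive probability, even for a one-bit message.

## VII. Conclusion

We have studied the uncompressed RLWE/MLWE channel with fixed rank, a fixed centered binomial distribution and $\sqrt{n\log n}\ll q\ll n$. Its memory does not reduce capacity, but it limits the failure exponent of additive decoders to $(1+o(1))q/(2\sigma^2)$, and this limit is attained at every fixed bitrate. The exponent of bounded-distance decoding agrees with the independence assumption for $t\ll n/q$ and is independent of $t$ for $n/q\ll t\ll n$. Estimating the noise from pilots raises the exponent to order $q\log n$ in polynomial time.

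We have not determined the bounded-distance exponent when $t$ is of order $n/q$. We also leave open whether a polynomial-time decoder can reach an exponent of larger order than $q\log n$ when $q\ll n/\log n$.
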